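\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\var}[1]{\mathit{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\E}{\mathbb{E}}

\title{Wait-Free Leader Election in $O(\log\log n)$ Expected Steps per Processor, and Its Trade-off with Write Contention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We present a randomized wait-free leader election algorithm for $n$ processors and atomic multi-writer registers, in which each processor takes $O(\log\log n)$ expected steps against a strong adaptive adversary. The best published bound in this setting is the $O(\log n)$ of the tournament tree. If at most $\kappa\ge 2$ processors may be poised to write to a register at once, we obtain $O(\log n/\log\kappa+\log\log\kappa)$ expected steps per processor. This matches the lower bound of Alistarh, Gelashvili and Nadiradze for all $\kappa\le n^{O(1/\log\log n)}$. Our bounds concern the expected cost of every fixed processor, rather than the expected cost of the slowest one.
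\end{abstract}

\section{Introduction}

In leader election, each of up to $n$ asynchronous processors must return \emph{win} or \emph{lose}. Two processors may never both win, and if all participants return then one of them must be a winner. One additional register turns a solution into a linearizable \emph{test-and-set} object. Neither problem has a deterministic wait-free solution from registers~\cite{Her91}, so the basic question is how fast a randomized solution can be.

Against a \emph{strong} adversary, which sees every coin as soon as it is flipped, the standard answer dates from 1992. Afek, Gafni, Tromp and Vit\'anyi~\cite{AGTV} placed two-processor elections~\cite{TV} at the nodes of a binary tournament tree~\cite{PF}, for a cost of $O(\log n)$ expected steps. Later work replaced $n$ by the number of participants~\cite{AAGGG}, and achieved $O(\log\log n)$~\cite{AA11} and $O(\log^* n)$~\cite{GW} steps against weaker adversaries. To our knowledge, no sub-logarithmic algorithm for the strong adversary has been published; see~\cite{AE26} for a recent account.

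On the lower bound side, Alistarh, Gelashvili and Nadiradze~\cite{AGN} proved that $\Omega(\log n/\log\kappa)$ steps are necessary when at most $\kappa\ge2$ processors can be poised to write to the same register. The tournament is therefore optimal for constant $\kappa$. They matched their bound for \emph{weak} leader election, in which all processors may lose under contention, and asked whether multi-writer registers also allow sub-logarithmic solutions to the full problem. Alistarh and Ellen~\cite{AE26} recently matched the bound for the full problem with obstruction-free algorithms, which need only terminate when a processor runs alone. They left the wait-free case open.

This paper gives a wait-free algorithm in which every processor takes $O(\log\log n)$ expected steps against the strong adversary (Theorem~\ref{thm:main}). The algorithm never errs, and its registers have $O(\log n)$ bits. We then show that, with write contention $2\le\kappa\le n$,
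\[
O\!\left(\frac{\log n}{\log\kappa}+\log\log\kappa\right)
\]
expected steps per processor suffice (Theorem~\ref{thm:tradeoff}). Hence the complexity of wait-free leader election is $\Theta(\log n/\log\kappa)$ whenever $2\le\kappa\le n^{O(1/\log\log n)}$. In this range, running against a strong adversary is asymptotically no more expensive than running alone. Test-and-set behaves differently: its complexity is $\Theta(n/\kappa)$ for $2\le\kappa\le n/\log\log n$, and $O(\log\log n)$ when contention is unrestricted (Theorem~\ref{thm:tas}).

If $T_p$ denotes the number of steps of processor $p$, the quantity we bound is $\max_p\E[T_p]$. The adversary knows $p$ and may devote all other processors to delaying it. Some earlier papers bound the larger quantity $\E[\max_pT_p]$, called expected max-step complexity in~\cite{GW}. We claim no improvement for that measure.

Our starting point is the \emph{poison pill} of Alistarh, Gelashvili and Vladu~\cite{AGV}. A processor first commits, then flips a coin, and withdraws its commitment only on tails. Having withdrawn, it may safely lose if it sees a commitment that still stands. In shared memory the difficulty is to find such a commitment quickly, because the adversary can overwrite the traces of exactly those processors that flipped heads. We construct a deterministic procedure which either gives some processor one of polylogarithmically many names, or produces a \emph{certificate}. This is a list of $O(\log n)$ commitments, a constant fraction of which are likely to stand whatever the adversary does.

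The procedure rests on two ideas. First, commitments are appended to an array, and the owner of each one runs approximate agreement with its observers on a \emph{grade} between $0$ and $\Theta(\log n)$. Once the adversary has seen the owner's coin, it can shift the observed grade by only one. To prevent a certificate, it must dilute the commitments of each grade with twice as many of some nearby grade, and there are too few processors to do so across all grades.

Second, finding the end of that array requires a binary search of $\log n$ steps, which we split among $\log n$ different processors. These helpers need somewhere to put their own commitments, so we use $\log n$ arrays, and a helper for one array commits in the next. A tree of much shorter arrays ensures that this hierarchy ends. Every search that a processor performs by itself is then over polylogarithmically many items.

For bounded contention we use a $\kappa$-ary tree of elections. To avoid paying $\log\log\kappa$ at every node, we make sure that the adversary cannot slow a processor down at a node without a constant risk of eliminating it.

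\section{Related Work}

The lower bound of~\cite{AGN} extends deterministic arguments of Yang and Anderson~\cite{YA}, Attiya, Fich and Kaplan~\cite{AFK}, and Attiya and Ellen~\cite{AE14}. Trees of fan-in $\kappa$ are used for upper bounds in~\cite{AFK,AGN,AE26}. Our addition is a wait-free node whose slow path is paid for only a constant expected number of times on the way to the root.

Alistarh, Ellen and Fedorov~\cite{AEF} proved a lower bound of $\Omega(\log n/(\log\log n+\log Q))$ when at most $Q$ different values can be pending at a register. Theorem~\ref{thm:tradeoff} with $\kappa=Q$ matches it for $\log n\le Q\le n^{O(1/\log\log n)}$.

Fast leader election is known in other models. Golab, Hendler and Woelfel~\cite{GHW} achieve a constant number of remote memory references by letting processors share work, but their processors wait for each other. The poison pill was introduced for message passing, where it gives $O(\log^* n)$ communication rounds~\cite{AGV}. There, one round reveals the status of all processors. Giakkoupis, Helmi, Higham and Woelfel~\cite{GHHW} showed that $O(\log n)$ registers suffice for obstruction-free test-and-set. We do not try to optimize space or constant factors.

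We also use several standard techniques. Detecting a later arrival by re-reading a register comes from Lamport's fast mutual exclusion algorithm~\cite{Lam}. Approximate agreement by repeated halving is classical~\cite{Mor,Sch}, as are helping~\cite{Her91}, path copying~\cite{DSST} and covering arguments~\cite{BL}.

\section{Model, Preliminaries, and Problem Statement}
\label{sec:model}

There are $n\ge2$ processors with identifiers $1,\dots,n$. They communicate through atomic multi-writer multi-reader registers with prescribed initial values. A \emph{step} is one read or one write. Local computation is free, and includes drawing a uniformly random element of a finite set. The strong adversary chooses the next processor to take a step as a function of the whole history, including all random choices made so far. It may stop scheduling any processor forever. Logarithms are in base two, and $\log\log x$ is read as $1$ whenever it would be smaller.

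Let $T_p$ be the number of steps that $p$ takes, whether or not it returns. The \emph{cost} of an algorithm is the supremum of $\E[T_p]$ over all processors $p$ and all strong adversaries. An algorithm of finite cost is wait-free with probability $1$. An adversary can simulate everything that happens outside a given object. A cost bound therefore remains valid when the object is used as a subroutine, conditioned on any history in which nobody has yet invoked it.

Following~\cite{AGN}, an algorithm has \emph{write contention} $\kappa$ if no reachable configuration has more than $\kappa$ processors poised to write to the same register.

\begin{definition}[Leader Election]
\label{def:le}
Each participating processor returns \emph{win} or \emph{lose}. In every execution:
\begin{enumerate}
\item (Uniqueness) At most one processor returns \emph{win}.
\item (Existence) If there is a participant and all participants return, then some processor returns \emph{win}.
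\end{enumerate}
\end{definition}

We use three known objects.

\paragraph{Tournaments.}
The two-processor election of Tromp and Vit\'anyi~\cite{TV} is a finite-state algorithm in which a call takes $O(1)$ expected steps, from any reachable configuration. Suppose that callers hold distinct names from a fixed set of size $M\ge2$. A binary tree of two-processor elections~\cite{AGTV} then solves leader election among them, and a call takes $O(\log M)$ expected steps conditioned on any history preceding it. We call this a \emph{tournament on $M$ names}.

\paragraph{Splitters.}
A splitter~\cite{Lam,MA} takes $O(1)$ steps and returns \emph{stop} to at most one caller. If it has only one caller, it returns \emph{stop} to that caller.

\paragraph{Grading objects.}
Let $G\ge2$ be a power of two. A grading object provides an operation $\op{agree}(g)$, with input $g\in\{0,G\}$. It uses bits $D[d][g]$, initially $0$. For $d=G,G/2,\dots,2$, the caller sets $D[d][g]$ and then reads $D[d][g-d]$ and $D[d][g+d]$, treating indices outside $[0,G]$ as unset. If the first is set it decreases $g$ by $d/2$, and otherwise, if the second is set, it increases $g$ by $d/2$. Finally it returns $g$.

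\begin{lemma}
\label{lem:grade}
A call to $\op{agree}$ takes $O(\log G)$ steps and returns an integer in $[0,G]$. Any two outputs differ by at most $1$. A call returns its own input if no call with the other input starts before it finishes.
\end{lemma}
\begin{proof}
We show by induction that the values entering stage $d$ lie in a set $\{a,a+d\}\subseteq[0,G]$. In this stage, a caller either keeps its value or moves to $a+d/2$. If two callers with different values complete the stage, the one that writes later sees the other's bit and moves. So the values leaving the stage lie in $\{a,a+d/2\}$ or in $\{a+d/2,a+d\}$. After stage $2$ they differ by at most $1$. As long as all inputs are equal, nobody sees a neighboring bit set, and no value changes.
\end{proof}

\section{A Deterministic Procedure for Selecting Finalists}
\label{sec:det}

This section describes a procedure $\op{select}$, which each processor runs at most once per instance. A processor completes it either by returning a name or by \emph{halting}. A halt inside a subroutine ends the whole of $\op{select}$. We set
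\[
\lambda=\lceil\log(n+1)\rceil,\qquad K=160\lambda,
\]
and let $G$ be the least power of two with $G\ge2\lambda+2$. Thus $n<2^\lambda$ and $\lambda\ge2$. For now registers may be arbitrarily large. We reduce their size in Section~\ref{sec:rand}.

\subsection{Sessions and Logs}

The first step of processor $p$ is to write its identifier to a register $\var{Last}$. The \emph{session} of $p$ lasts from this write until the next write to $\var{Last}$, if there is one. Sessions are disjoint and totally ordered. To perform a \emph{check}, $p$ reads $\var{Last}$ and halts unless it sees its own identifier. If $p$ passes a check, then all its steps so far lie in its session. A processor whose session has ended may still take steps until its next check, and the adversary may delay these steps arbitrarily.

A \emph{log of length $M$} is an array $A[0..M]$. A cell is \emph{empty} if it holds $\bot$, a value which is never written. Initially, only $A[0]$ is non-empty. The \emph{front} of $A$ is the least index of an empty cell, or $M+1$ if there is none. Logs are modified only through the following two actions, which each processor performs at most once per log.
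\begin{itemize}
\item A processor \emph{locates} cell $y$ by reading $A[y]=\bot$ and then passing a check, at a time when $A[y-1]$ is non-empty. The time of locating is the time of this check.
\item Having located $y$, it may \emph{claim} the cell, by writing to $A[y]$ and performing another check. If it passes this check, it \emph{owns} the cell.
\end{itemize}

\begin{lemma}
\label{lem:log}
Every log $A$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The non-empty cells form a prefix. If $A[y]$ is non-empty, then at least $y$ processors have written to $A$.
\item If $p$ owns cell $y$ and a processor with a later session locates $y'$, then $y'>y$. In particular, each cell has at most one owner.
\item If the front is $f$ at time $\tau$, then it stays at most $f+1$ until some processor locates a cell of $A$ after $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
A cell is written only when its predecessor is non-empty, and a processor writes to $A$ at most once. This gives (a). For (b), $p$ wrote $A[y]$ during its session, so $A[0..y]$ are all non-empty before any later session begins. For (c), a cell located by time $\tau$ has a non-empty predecessor at time $\tau$, so its index is at most $f$. Until another cell is located, only such cells can be written.
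\end{proof}

The subroutine $\op{find}(A)$ locates a cell by binary search. It starts with $(l,h)=(0,M+1)$. While $h>l+1$, it reads the cell with index $\lfloor(l+h)/2\rfloor$, and assigns this index to $h$ if the cell is empty and to $l$ otherwise. If it ends with $h=M+1$, the processor halts. Otherwise it performs a check and returns $h$. This takes $O(\log M)$ steps. Note that $\op{find}$ halts only if the check fails or $A[M]$ is non-empty.

\subsection{Filters}

A \emph{record} is a sequence $\sigma=(o_1,\dots,o_s)$ of integers in $[0,G]$, with $s\le n$. For each value $j$, list the indices $x$ with $o_x=j$ in increasing order, and cut this list into consecutive \emph{blocks} of exactly $K$ indices, ignoring any remainder. The \emph{span} of a block is the interval from its first index to its last. The \emph{neighborhood} of a block of value $j$ and span $I$ is
\[
S=\{x\in I:\ |o_x-j|\le2\}.
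\]
The block is \emph{dense} if $j\ge3$ and $|S|\le20K$.

\begin{lemma}
\label{lem:dense}
A record without a dense block has at most $2K-2$ entries of value at least $G-1$.
\end{lemma}
\begin{proof}
Let $N_j$ be the number of entries of value $j$. Suppose that $j\ge3$ and $N_j\ge K$. The blocks of value $j$ have disjoint spans and none is dense, so
\[
\sum_{|j'-j|\le2}N_{j'}>20K\lfloor N_j/K\rfloor\ge10N_j .
\]
Hence $N_{j'}>2N_j$ for some $j'\ge j-2$.

If the lemma fails, then $N_j\ge K$ for some $j\ge G-1$. Since $G-1-2(\lambda-1)\ge3$, we can apply the previous step $\lambda$ times. This yields a value that occurs more than $2^\lambda>n$ times, a contradiction.
\end{proof}

A \emph{filter} $F$ of length $M$ consists of the following:
\begin{itemize}
\item a log $F.A$ of length $M$, in which a non-empty cell $y\ge1$ holds a record of length $y-1$;
\item for each $1\le y\le M$, a grading object $F.\var{Grade}[y]$ and a bit $F.\var{Out}[y]$, initially $0$;
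\item a log $F.B$ of length $2K$.
\end{itemize}
By ``a cell of $F$'' we mean a cell of $F.A$. The $\var{Out}$ bits are used only in Section~\ref{sec:rand}. All filters share one register $\var{Cert}$, initially $\bot$. A processor that has just located cell $y$ of $F$ runs $\op{filter}(F,y)$:

\begin{enumerate}[label=F\arabic*.,ref=F\arabic*]
\item\label{f:observe} If $y=1$, let $\sigma$ be the record of length zero. Otherwise, read the record in $F.A[y-1]$, and obtain $\sigma$ by appending the result of $F.\var{Grade}[y-1].\op{agree}(0)$.
\item\label{f:cert} If $\sigma$ has a dense block, with neighborhood $S$, write the \emph{certificate} $(F,S)$ to $\var{Cert}$ and halt.
\item\label{f:claim} Claim $F.A[y]$, writing $\sigma$.
\item\label{f:grade} Call $F.\var{Grade}[y].\op{agree}(G)$. The result is called the \emph{grade} of cell $y$.
\item\label{f:name} Let $a=\op{find}(F.B)$. Claim $F.B[a]$, writing $1$, and return $a$.
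\end{enumerate}

Delayed writes may replace the record in a cell by a different one. The next lemma applies to all records that are ever formed in line~\ref{f:observe}.

\begin{lemma}
\label{lem:filter}
Every filter $F$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The returned values are distinct elements of $\{1,\dots,2K\}$.
\item Let $o_x$ be an entry of a record of $F$. If $o_x\ge1$, then cell $x$ has an owner. If cell $x$ ever receives a grade, then this grade differs from $o_x$ by at most $1$.
\item The last cell of $F.B$ is always empty.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:log}(b), applied to $F.B$. The entry $o_x$ is an output of $F.\var{Grade}[x]$ on input $0$, and only the owner of cell $x$ calls this object with input $G$. So (b) follows from Lemma~\ref{lem:grade}.

For (c), let $p$ be a processor that locates a cell of $F.B$, and let $y$ be the cell of $F.A$ that it owns. We claim that the grade of $y$ is $G$. Any processor $q$ that calls $F.\var{Grade}[y].\op{agree}(0)$ has located $y+1$, so it has passed a check while $F.A[y]$ was non-empty. Since $p$ saw this cell empty during its own session, the session of $q$ comes after that of $p$. But $p$ passed a check after line~\ref{f:grade}, so its call finished before $q$ started. The claim follows from Lemma~\ref{lem:grade}.

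Now let $p_1,\dots,p_t$ be the processors that locate a cell of $F.B$, in session order. They own cells $y_1<\dots<y_t$ of $F.A$. The record of $p_t$ has length $y_t-1$ and has no dense block. By the claim and (b), its entries at $y_1,\dots,y_{t-1}$ are at least $G-1$. Lemma~\ref{lem:dense} gives $t\le2K-1$, and (c) follows from Lemma~\ref{lem:log}(a).
\end{proof}

\subsection{The Procedure}

A single filter of length $n$ would serve our purpose, except that $\op{find}$ would take $\Theta(\log n)$ steps on it. We therefore use the following objects.
\begin{itemize}
\item For each \emph{level} $\ell\in\{1,\dots,\lambda\}$, a filter $\var{Main}[\ell]$ of length $2^\lambda+1$.
\item A complete binary tree of height $\lambda$, in which each processor is assigned its own leaf. Leaves have height $0$. Each node $v$ has a filter $\var{Tree}[v]$ of length $m=4K(\lambda+1)$.
\item For each \emph{ticket} $t=(v,a)$, where $v$ is a non-root node and $1\le a\le2K$, a log $\var{Job}[t]$ of length $\lambda+1$, with $\var{Job}[t][0]=0$. The level of $t$ is the height of $v$ plus one.
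\item For each level $\ell$, a register $\var{Ticket}[\ell]$, to which tickets of level $\ell$ are written. It initially holds a dummy ticket $t_0$, for which $\var{Job}[t_0]$ is a read-only array of zeros.
\end{itemize}
The job of a ticket of level $\ell$ is a binary search for the front of $\var{Main}[\ell].A$. Cell $y\le\lambda$ of the job holds the lower end of the search interval after $y$ probes, so cell $\lambda$ holds the result. A processor looks for a level $i$ whose job is unfinished, such that the job at level $i+1$ is finished. It contributes to the former and uses the result of the latter. Before using that result, it must install a new ticket at level $i+1$, which restarts the search there. The code of $\op{select}$ for processor $p$ is as follows.

\begin{enumerate}[label=S\arabic*.,ref=S\arabic*]
\item Write $p$ to $\var{Last}$.
\item\label{s:level} Set $(i,h)=(0,\lambda+1)$. While $h>i+1$, do the following. Let $\ell=\lfloor(i+h)/2\rfloor$, read $u=\var{Ticket}[\ell]$, and read $c=\var{Job}[u][\lambda]$. If $c=\bot$, set $(i,t)=(\ell,u)$. Otherwise, set $(h,b)=(\ell,c)$.
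\item\label{s:help} If $i=0$, let $v$ be the leaf of $p$. Otherwise:
\begin{itemize}
\item let $y=\op{find}(\var{Job}[t])$, and read $c=\var{Job}[t][y-1]$;
\item if $y\le\lambda$, read $\var{Main}[i].A[c+2^{\lambda-y}]$, and add $2^{\lambda-y}$ to $c$ if this cell is non-empty (we call this read a \emph{probe});
\item claim $\var{Job}[t][y]$, writing $c$;
\item let $v$ be the parent of the node named in $t$.
\end{itemize}
\item\label{s:tree} Let $y=\op{find}(\var{Tree}[v].A)$ and $a=\op{filter}(\var{Tree}[v],y)$. If $i=\lambda$, return the name $(0,a)$.
\item\label{s:ticket} Write $(v,a)$ to $\var{Ticket}[i+1]$.
\item\label{s:main} Let $A=\var{Main}[i+1].A$. If $A[b+1]$ is empty, let $y=b+1$. Otherwise, if $A[b+2]$ is empty, let $y=b+2$. Otherwise, halt. Perform a check.
\item Return the name $(i+1,\op{filter}(\var{Main}[i+1],y))$.
\end{enumerate}

The node $v$ has height $i$. If $i<\lambda$, then $b$ is the job result that $p$ read at level $i+1$. By induction on the cell index, every value in a job of level $\ell$ is the index of a non-empty cell of $\var{Main}[\ell].A$, and the same is true of the dummy value $0$. Hence a processor that completes line~\ref{s:main} has located $y$ in the sense defined above, and Lemma~\ref{lem:log} applies to all logs. Also, by Lemma~\ref{lem:filter}(a), \emph{each ticket is written at most once}. The dummy ticket is never written.

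\begin{theorem}
\label{thm:det}
Each processor completes $\op{select}$ within $O(\log\lambda)$ steps. The returned names are distinct elements of $\{0,\dots,\lambda\}\times\{1,\dots,2K\}$. If there is a participant and all participants complete the procedure, then some processor returns a name or writes a certificate.
\end{theorem}
\begin{proof}
A processor performs a constant number of binary searches over $O(\lambda^2)$ items, at most four calls to $\op{agree}$, and $O(1)$ other steps. This gives the step bound. Names with first component $0$ come from the filter at the root, and names with first component $\ell\ge1$ come from $\var{Main}[\ell]$. They are distinct by Lemma~\ref{lem:filter}(a).

For the last statement, let $z$ be the processor with the last session. It passes all its checks, and once it has started, no other processor passes one. We show that $z$ can halt only in line~\ref{f:cert}. Lemma~\ref{lem:filter}(c) excludes a halt in line~\ref{f:name}. Three cases remain, in which $i,t,b,v$ denote the local variables of $z$.

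\emph{Line~\ref{s:help}.} During its session, $z$ saw that $\var{Job}[t][\lambda]$ was empty, so the front of this log was then at most $\lambda$. No other processor locates a cell after that time. By Lemma~\ref{lem:log}(c), cell $\lambda+1$ is empty throughout the search of $z$, so $\op{find}$ does not halt.

\emph{The call to $\op{find}$ in line~\ref{s:tree}.} If $v$ is a leaf, only $z$ uses its filter. Otherwise, every processor that reaches $v$ owns a cell in the job of a ticket naming a child of $v$. There are $4K$ such tickets, and each job has at most $\lambda+1$ owners. So at most $m-1$ processors other than $z$ write to $\var{Tree}[v].A$. By Lemma~\ref{lem:log}(a), its last cell is empty throughout the search of $z$.

\emph{Line~\ref{s:main}.} Let $A=\var{Main}[i+1].A$. If no other processor has located a cell of $A$, then $A[b+1]$ is empty and we are done. Otherwise, let $q$ be the last processor to have done so, let $\tau$ be the time at which it did, and let $f$ be the front of $A$ at time $\tau$. By Lemma~\ref{lem:log}(a,c), all cells with index at least $f+1$ are still empty when $z$ performs the reads in line~\ref{s:main}. It therefore suffices to prove that $b+1\ge f$.

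Let $u$ be the ticket that $z$ read at level $i+1$. Processor $q$ wrote to $\var{Ticket}[i+1]$ during its session, which precedes that of $z$. Hence $u$ is not the dummy ticket, and the unique write of $u$ is either this write of $q$ or a later one.

Consider any processor $w$ that writes to $\var{Job}[u]$. It read $u$ and subsequently passed a check. Its session therefore contains a moment after the write of $u$, and hence after the session of $q$ began. Moreover $w\ne q$, because $w$ finished line~\ref{s:level} at level $i+1$ and $q$ finished it at level $i$. So the session of $w$ begins after that of $q$ ends. It follows that every probe contributing to $\var{Job}[u]$ takes place after $\tau$.

We now show by induction on $y\le\lambda$ that every value $c$ held by $\var{Job}[u][y]$ satisfies
\[
c+2^{\lambda-y}\ge f .
\]
For $y=0$ this holds because $f\le n+1\le2^\lambda$. Suppose that $c$ was computed from a value $c'$ of cell $y-1$. If the probe found a non-empty cell, then $c+2^{\lambda-y}=c'+2^{\lambda-y+1}\ge f$. Otherwise $c=c'$, and cell $c+2^{\lambda-y}$ was empty at some time after $\tau$, so its index is at least $f$. Taking $y=\lambda$ gives $b+1\ge f$, as required.
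\end{proof}

\section{Randomized Upper Bound}
\label{sec:rand}

We now add coin flips to the deterministic procedure, and prove our main result.

\begin{theorem}
\label{thm:main}
There is a leader election algorithm for $n$ processors in which every processor takes $O(\log\log n)$ expected steps against every strong adversary. It uses $n\log^{O(1)}n$ multi-writer registers of $O(\log n)$ bits.
\end{theorem}

The algorithm has $\lambda$ \emph{rounds}, each with its own copy of all the objects of Section~\ref{sec:det}. Every participant starts in round $1$. In round $r$ it proceeds as follows.

\begin{enumerate}[label=R\arabic*.,ref=R\arabic*]
\item Run $\op{select}$. If it returns a name $(\ell,a)$, leave the rounds as a \emph{finalist} with name $(r,\ell,a)$.
\item\label{r:flip} Otherwise, flip a fair coin. On heads, advance to round $r+1$.
\item\label{r:out} On tails, set $F.\var{Out}[y]$ for each filter cell $(F,y)$ that the processor owns in this round. There are at most two such cells.
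\item\label{r:cert} Read $\var{Cert}$. If it is $\bot$, return \emph{lose}.
\item\label{r:sample} Otherwise, let $(F,S)$ be the certificate read. Draw $x\in S$ uniformly at random and read $F.\var{Out}[x]$. If it is $0$, return \emph{lose}. If it is $1$, advance to round $r+1$.
\end{enumerate}

``Round $\lambda+1$'' is a tournament on the $n$ original identifiers. Its losers return \emph{lose}, and its winner becomes a finalist with a reserved name. All finalists enter one \emph{final tournament} on the $O(\lambda^3)$ possible names, and return its result.

If a certificate $(F,S)$ comes from a block of value $j$, then $o_x\ge j-2\ge1$ for all $x\in S$. By Lemma~\ref{lem:filter}(b), \emph{every cell listed in a certificate has an owner}.

\begin{lemma}
\label{lem:safe}
The algorithm satisfies Definition~\ref{def:le}.
\end{lemma}
\begin{proof}
Finalists have distinct names, so uniqueness follows from that of the final tournament. For existence, suppose that all participants return and that there is no finalist. Then nobody enters round $\lambda+1$. In the last round that has a participant, every participant flips tails and returns \emph{lose} in line~\ref{r:cert} or~\ref{r:sample}.

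By Theorem~\ref{thm:det}, some participant of this round writes a certificate, and it does so before its own read of $\var{Cert}$. Hence the last processor to execute line~\ref{r:cert} reads a certificate $(F,S)$. By that time, all participants of the round have completed line~\ref{r:out}. Every cell in $S$ has an owner, so all the corresponding $\var{Out}$ bits are set. This processor therefore advances, a contradiction.
\end{proof}

To bound the cost, we first define a rare event. A \emph{class} is specified by a filter $F$ of some round, a value $j\in\{3,\dots,G\}$, and an interval $I\subseteq[1,n]$. Its members are the owners of those cells $x\in I$ of $F$ whose grade differs from $j$ by at most $1$. A \emph{flip of the class} is a coin flip by a member in line~\ref{r:flip} of that round. We say that a history is \emph{biased} if, for some class and some $t\ge K/2$, the class has made at least $t$ flips and fewer than $t/4$ of the first $t$ were heads. Every extension of a biased history is biased.

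\begin{lemma}
\label{lem:bias}
Under any strong adversary, the history becomes biased with probability at most $4^{-\lambda}$.
\end{lemma}
\begin{proof}
An owner performs no check between lines~\ref{f:claim} and~\ref{f:name}, so it obtains its grade before it can halt. Thus, whether a flip belongs to a given class is determined before the flip is made. We may therefore regard the flips of one fixed class as being read, in order, from a sequence of independent fair bits. By Hoeffding's inequality, fewer than $t/4$ of the first $t$ bits are heads with probability at most $e^{-t/8}$. For $t\ge K/2$ this is at most $2^{-10\lambda}$.

There are at most $2^\lambda$ rounds and at most $2^\lambda$ values of $t$. There are at most $2^{2\lambda}$ filters per round, at most $2^{2\lambda}$ values of $j$, and at most $2^{2\lambda}$ intervals. A union bound gives $2^{8\lambda}\cdot2^{-10\lambda}=4^{-\lambda}$.
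\end{proof}

\begin{lemma}
\label{lem:cert}
Consider an unbiased history in which a certificate $(F,S)$ has been written in some round. Then at least $|S|/160$ of the cells in $S$ have an owner that has not flipped tails in that round.
\end{lemma}
\begin{proof}
Let $S$ be the neighborhood of a dense block of value $j$ and span $I$, in a record with entries $o_x$. Since $|S|\le20K$, it suffices to find $K/8$ such cells. The $K$ cells of the block belong to $S$ and have distinct owners. If at least $K/2$ of these owners have not flipped at all in this round, we are done.

Otherwise, more than $K/2$ of them have flipped. By Lemma~\ref{lem:filter}(b), their grades are within $1$ of $j$, so they are members of the class $(F,j,I)$. The history is unbiased, so at least $K/8$ members of this class have flipped heads. Each of these members owns a different cell $x\in I$, with a grade within $1$ of $j$. By Lemma~\ref{lem:filter}(b) again, $|o_x-j|\le2$, and hence $x\in S$.
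\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Correctness is Lemma~\ref{lem:safe}. Fix a processor $p$ and an adversary. Let $U_r$ be the event that $p$ enters round $r$, and the history is unbiased at that moment. We claim that, for $r\le\lambda$,
\[
\Pr[U_{r+1}]\le\rho\,\Pr[U_r],\qquad\text{where }\rho=1-\tfrac1{640}.
\]

Condition on any unbiased history in which $p$ is about to draw $x$ in line~\ref{r:sample} of round $r$. By Lemma~\ref{lem:cert}, with probability at least $1/160$ it draws a cell whose owner has not flipped tails in this round. The adversary may now schedule this owner. However, the owner flips at most once in the round, so with conditional probability at least $1/2$ it never flips tails there. In that case $F.\var{Out}[x]$ stays $0$ forever, and $p$ does not advance. So $p$ advances from such a history with probability at most $1-1/320$.

The event $U_{r+1}$ implies $U_r$, and requires that $p$ flip its coin in round $r$. Furthermore, either this coin is heads, or it is tails and $p$ advances after a draw made in an unbiased history. Hence
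\[
\Pr[U_{r+1}]\le\left(\tfrac12+\tfrac12\left(1-\tfrac1{320}\right)\right)\Pr[U_r]=\rho\,\Pr[U_r].
\]

By Lemma~\ref{lem:bias}, $p$ enters round $r\le\lambda+1$ with probability at most $\rho^{r-1}+4^{-\lambda}$. Each of the first $\lambda$ rounds takes $O(\log\lambda)$ steps. Conditioned on any history preceding the call, round $\lambda+1$ takes $O(\lambda)$ expected steps, and the final tournament takes $O(\log\lambda)$. Therefore
\[
\E[T_p]\le O(\log\lambda)\Big(1+\sum_{r=1}^{\lambda}\big(\rho^{r-1}+4^{-\lambda}\big)\Big)+O(\lambda)\big(\rho^{\lambda}+4^{-\lambda}\big)=O(\log\log n).
\]

It remains to bound the space. Only records and certificates need more than $O(\log n)$ bits. We represent a record by a \emph{summary}, which holds the following for each value $j$:
\begin{itemize}
\item the number $N_j$ of entries of value $j$;
\item a cyclic buffer with the last $20K$ indices of value $j$;
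\item the counts $N_{j-2},\dots,N_{j+2}$ as they stood just before the most recent block of value $j$, complete or not, was begun.
\end{itemize}
Counts for values outside $[0,G]$ are zero. A summary has $O(\lambda^2)$ words of $O(\log n)$ bits, and appending an entry accesses $O(1)$ of them.

A record stored in a log has no dense block. So the only block that can be dense in line~\ref{f:cert} is one completed by the new entry. For this block, subtracting the five saved counts from the current ones gives numbers $d_{j'}$, and the neighborhood $S$ consists of the last $d_{j'}$ indices of each value $j'$ with $|j'-j|\le2$. If $|S|\le20K$, all these indices are in the buffers. Thus both the test in line~\ref{f:cert} and the draw in line~\ref{r:sample} access $O(1)$ words.

We store a summary at the leaves of a balanced binary tree, with a null pointer standing for an all-zero subtree, and update it by path copying~\cite{DSST}. A processor writes new nodes to registers reserved for it, and never changes a node after publishing a pointer to it. A log cell holds a pointer to a root. A certificate consists of such a pointer together with $F$ and $j$. Each access to a word takes $O(\log\lambda)$ steps, so a round still takes $O(\log\lambda)$ steps.

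Finally, each round has $O(2^\lambda)$ tree nodes and $O(\lambda2^\lambda)$ cells in main filters. Each node, each such cell and each processor accounts for $\lambda^{O(1)}$ registers. The total is $n\log^{O(1)}n$.
\end{proof}

\section{Upper Bound under Bounded Write Contention}
\label{sec:contention}

\begin{theorem}
\label{thm:tradeoff}
For all $2\le\kappa\le n$, there is a leader election algorithm for $n$ processors in which every processor takes $O(\log n/\log\kappa+\log\log\kappa)$ expected steps against every strong adversary. In every execution, each register is accessed by at most $\kappa$ processors. In particular, the algorithm has write contention $\kappa$.
\end{theorem}

We first build a \emph{node}, which is a leader election object for callers with distinct names in $\{1,\dots,\kappa\}$. It contains a splitter, two copies $L_1,L_2$ of the algorithm of Theorem~\ref{thm:main} for $\kappa$ processors, and a tournament on the names $\{0,1,2\}$. It also has bits $\var{Busy}$, $W[1]$ and $W[2]$, initially $0$. A caller runs the following code.

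\begin{enumerate}[label=N\arabic*.,ref=N\arabic*]
\item\label{n:door} Read $\var{Busy}$. If it is $1$, return \emph{lose}.
\item\label{n:fast} Call the splitter, and then read $\var{Busy}$ again. If the results are \emph{stop} and $0$, set $s=0$ and go to line~\ref{n:final}.
\item\label{n:slow} Write $1$ to $\var{Busy}$. Run $L_1$, and set $s=1$ on winning it. On losing it, run $L_2$, and set $s=2$ on winning that. On losing both, return \emph{lose}.
\item\label{n:flip} Flip a fair coin. On tails, write $1$ to $W[s]$, read $W[3-s]$, and return \emph{lose} if it is $0$.
\item\label{n:final} Enter the tournament with name $s$, and return its result.
\end{enumerate}

Line~\ref{n:flip} is a poison pill between the winners of $L_1$ and $L_2$. Electing \emph{two} processors gives a delayed caller a rival to which it can lose.

\begin{lemma}
\label{lem:node}
A node solves leader election. Moreover, there is an absolute constant $C$ with the following property. If $H$ is any history ending with the first step of $p$ at the node, and $T$ is the number of steps that $p$ takes there, then under any strong adversary
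\[
\E[T\mid H]\le C+C\log\log\kappa\cdot\Pr[\,p\text{ does not win the node}\mid H\,].
\]
\end{lemma}
\begin{proof}
At most one caller obtains each value of $s$, which gives uniqueness. For existence, suppose that all callers return. We show that one of them reaches line~\ref{n:final}.

Call a processor an \emph{entrant} if it gets past line~\ref{n:door}. The first caller is an entrant, and if it is the only one then it obtains $s=0$. So either somebody obtains $s=0$, or there are at least two entrants and all of them execute line~\ref{n:slow}. In the latter case both $L_1$ and $L_2$ have winners. If either winner flips heads, it reaches line~\ref{n:final}. If both flip tails, then the one that writes to $W$ later reads $1$, and reaches line~\ref{n:final}.

We turn to the inequality. If $p$ reads $1$ in line~\ref{n:door}, then $T=1$. Otherwise, nobody has written to $\var{Busy}$ in $H$. Let $\tau$ be the time of the first such write. Let $Z$ be the event that this write occurs, and that $p$ has not obtained $s=0$ before it. Outside $Z$, processor $p$ takes no step in line~\ref{n:slow}. The event $Z$ is determined by the history at time $\tau$, and at that time nobody has invoked $L_1$ or $L_2$. All steps of $p$ outside $L_1$ and $L_2$ number $O(1)$ in expectation. Theorem~\ref{thm:main} therefore gives
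\[
\E[T\mid H]\le O(1)+O(\log\log\kappa)\Pr[Z\mid H].
\]

Now condition on a history up to time $\tau$ in which $Z$ holds. From then on, $p$ cannot obtain $s=0$. Nobody has yet flipped in line~\ref{n:flip}. Let $\alpha$ be the coin that $p$ would use there, and let $\beta$ be the coin that the first other processor to get there would use. We may draw these two independent coins now, and reveal each only when it is used.

With probability $1/4$, $\alpha$ is tails and $\beta$ is heads. In this case $p$ does not win. Indeed, if it obtains $s\in\{1,2\}$, then the only other processor that can reach line~\ref{n:flip} is the one with value $3-s$. That processor uses $\beta$, so $W[3-s]$ is never set, and $p$ cannot get past line~\ref{n:flip}. Hence $\Pr[Z\mid H]\le4\Pr[\,p\text{ does not win}\mid H\,]$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Take a complete $\kappa$-ary tree of height $h=\lceil\log n/\log\kappa\rceil$, assign each processor its own leaf, and place a node object at each internal vertex. A processor climbs from its leaf, using as its name the index of the child from which it arrives. It returns \emph{lose} as soon as it loses a node, and \emph{win} if it wins at the root. By induction on the height, at most one processor leaves each subtree, and exactly one does if the subtree has participants and all of them return. This proves correctness, and shows that each node has at most $\kappa$ callers.

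Fix $p$, and let $Y_k$ be the event that $p$ takes a step at the $k$th node on its path but does not win that node. The events $Y_1,\dots,Y_h$ are disjoint. Averaging Lemma~\ref{lem:node} over $H$ and summing over the path gives
\[
\E[T_p]\le Ch+C\log\log\kappa\sum_{k=1}^{h}\Pr[Y_k]\le Ch+C\log\log\kappa. \qedhere
\]
\end{proof}

The lower bound of~\cite[Theorem 3]{AGN} states that, in every randomized obstruction-free leader election algorithm with write contention $\kappa$, some processor takes $\Omega(\log n/\log(2\kappa+4))$ steps with probability $1$ when it runs alone from the initial configuration. If $\kappa\le n^{c/\log\log n}$, then $\log\log\kappa\le c\log n/\log\kappa$, and the two bounds meet.

\begin{corollary}
Fix $c>0$. For $2\le\kappa\le\min\{n,n^{c/\log\log n}\}$, the optimal cost of randomized wait-free leader election with write contention $\kappa$ is $\Theta(\log n/\log\kappa)$.
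\end{corollary}

\section{A Complementary Lower Bound for Test-and-Set}

In a one-shot test-and-set object, the first operation in the linearization order wins and all others lose. The usual reduction to leader election adds a gate register~\cite{AAGGG,GW}, and Alistarh and Ellen~\cite{AE26} point out that this gate has write contention $n$. A short covering argument in the style of~\cite{BL} shows that high contention is unavoidable for fast test-and-set.

\begin{theorem}
\label{thm:tas}
Let $2\le\kappa\le n$. Every linearizable randomized wait-free implementation of one-shot test-and-set from registers with write contention $\kappa$ has cost at least $(n-1)/\kappa$. There is such an implementation with cost $O(n/\kappa+\log\log n)$.
\end{theorem}
\begin{proof}
For the lower bound, fix any terminating solo execution of a processor $z$ from the initial configuration. In this execution $z$ wins. Let $R$ be the set of registers that it reads.

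Starting again from the initial configuration, run the other processors one at a time. Give each of them coin flips under which it would terminate running alone, but stop it as soon as it is poised to write to a register in $R$. No register in $R$ changes. If one of these processors finished its operation, then $z$ could start afterwards, repeat its solo execution and win, contradicting linearizability. So all $n-1$ processors end up poised to write to $R$, and $\kappa|R|\ge n-1$. This holds for every terminating solo execution of $z$, which gives the bound.

For the upper bound, use $\lceil n/\kappa\rceil$ gate bits, each assigned to at most $\kappa$ processors. A processor reads all the gates, and loses if any is set. Otherwise we say that it \emph{passes}. It then sets its own gate and returns the result of the election of Theorem~\ref{thm:tradeoff}. The write contention is $\kappa$. The cost is as claimed, since $\log n/\log\kappa\le1+\log(n/\kappa)$.

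To see that this is linearizable, consider an execution in which some operation has finished. Then some processor has passed. By Definition~\ref{def:le}, either exactly one passing processor has won, or none has and one of them is still pending. Choose the winner or such a pending processor. Its operation started before any gate was set, whereas every finished operation ended after some gate was set. We may therefore linearize the chosen operation first, as the winner, followed by the other finished operations in the order of their responses.
\end{proof}

\section{Conclusion}

We showed that multi-writer registers allow a leader to be elected in $O(\log\log n)$ expected steps per processor against a strong adversary. We also showed that the contention lower bound of~\cite{AGN}, although proved for solo executions of a weaker problem, gives the exact asymptotic cost of wait-free leader election for all $2\le\kappa\le n^{O(1/\log\log n)}$.

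Two questions are not settled by our results. The first is whether the $\log\log\kappa$ term is necessary. We have not proved that Theorem~\ref{thm:main} is optimal, and a matching lower bound would complete the trade-off for every $\kappa$. The second concerns the expected number of steps of the slowest processor. Our algorithm lets a constant fraction of the processors advance from each round, so a sub-logarithmic bound for that measure appears to need a further idea.

\begin{thebibliography}{99}

\bibitem{AGTV} Y.~Afek, E.~Gafni, J.~Tromp, and P.~Vit\'anyi. Wait-free test-and-set. In \emph{WDAG}, pages 85--94, 1992.

\bibitem{AA11} D.~Alistarh and J.~Aspnes. Sub-logarithmic test-and-set against a weak adversary. In \emph{DISC}, pages 97--109, 2011.

\bibitem{AAGGG} D.~Alistarh, H.~Attiya, S.~Gilbert, A.~Giurgiu, and R.~Guerraoui. Fast randomized test-and-set and renaming. In \emph{DISC}, pages 94--108, 2010.

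\bibitem{AE26} D.~Alistarh and F.~Ellen. An obstruction-free implementation of test-and-set from registers with constant solo step complexity. arXiv:2612.04240, 2026.

\bibitem{AEF} D.~Alistarh, F.~Ellen, and A.~Fedorov. An almost-logarithmic lower bound for leader election with bounded value contention. In \emph{DISC}, pages 3:1--3:16, 2025.

\bibitem{AGN} D.~Alistarh, R.~Gelashvili, and G.~Nadiradze. Lower bounds for randomized shared-memory leader election under bounded write contention. arXiv:2108.02802, revised version. A preliminary version appeared in \emph{DISC} 2021.

\bibitem{AGV} D.~Alistarh, R.~Gelashvili, and A.~Vladu. How to elect a leader faster than a tournament. In \emph{PODC}, 2015. arXiv:1411.1001.

\bibitem{AE14} H.~Attiya and F.~Ellen. \emph{Impossibility Results for Distributed Computing}. Morgan \& Claypool, 2014.

\bibitem{AFK} H.~Attiya, F.~E.~Fich, and Y.~Kaplan. Lower bounds for adaptive collect and related objects. In \emph{PODC}, pages 60--69, 2004.

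\bibitem{BL} J.~E.~Burns and N.~A.~Lynch. Bounds on shared memory for mutual exclusion. \emph{Information and Computation}, 107(2):171--184, 1993.

\bibitem{DSST} J.~R.~Driscoll, N.~Sarnak, D.~D.~Sleator, and R.~E.~Tarjan. Making data structures persistent. \emph{Journal of Computer and System Sciences}, 38(1):86--124, 1989.

\bibitem{GHHW} G.~Giakkoupis, M.~Helmi, L.~Higham, and P.~Woelfel. Test-and-set in optimal space. In \emph{STOC}, pages 615--623, 2015.

\bibitem{GW} G.~Giakkoupis and P.~Woelfel. Efficient randomized test-and-set implementations. \emph{Distributed Computing}, 32(6):565--586, 2019.

\bibitem{GHW} W.~Golab, D.~Hendler, and P.~Woelfel. An $O(1)$ RMRs leader election algorithm. In \emph{PODC}, pages 238--247, 2006.

\bibitem{Her91} M.~Herlihy. Wait-free synchronization. \emph{ACM Transactions on Programming Languages and Systems}, 13(1):124--149, 1991.

\bibitem{Lam} L.~Lamport. A fast mutual exclusion algorithm. \emph{ACM Transactions on Computer Systems}, 5(1):1--11, 1987.

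\bibitem{MA} M.~Moir and J.~H.~Anderson. Wait-free algorithms for fast, long-lived renaming. \emph{Science of Computer Programming}, 25(1):1--39, 1995.

\bibitem{Mor} S.~Moran. Using approximate agreement to obtain complete disagreement: the output structure of input-free asynchronous computations. In \emph{ISTCS}, 1995.

\bibitem{PF} G.~L.~Peterson and M.~J.~Fischer. Economical solutions for the critical section problem in a distributed system. In \emph{STOC}, pages 91--97, 1977.

\bibitem{Sch} E.~Schenk. Faster approximate agreement with multi-writer registers. In \emph{FOCS}, 1995.

\bibitem{TV} J.~Tromp and P.~Vit\'anyi. Randomized two-process wait-free test-and-set. \emph{Distributed Computing}, 15(3):127--135, 2002.

\bibitem{YA} J.-H.~Yang and J.~H.~Anderson. Time bounds for mutual exclusion and related problems. In \emph{STOC}, 1994.

\end{thebibliography}

\end{document}
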